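\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,parskip,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\dl}{\delta_{\mathrm{leak}}}
\newcommand{\el}{\varepsilon_{\mathrm{leak}}}
\newcommand{\Acc}{\mathsf{ACCEPT}}
\newcommand{\Bad}{\mathsf{BAD}}

\title{Covert Verifiable Quantum Data:\\ A Short Proof by Counting Failed Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

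\begin{abstract}
A learner who orders quantum data from a public oracle wants the data to arrive intact and to mean nothing to an eavesdropper. Anand, Caro, Karchmer, and Mutreja (2025) proved that both goals can be met for the phase state of any $n$-bit Boolean function, if the learner also has private classical queries and the eavesdropper is unidirectional. Their proof passes shadow overlap estimation through a quantum de Finetti reduction. It needs $\tilde{\mathcal O}(n^5m^6/(\delta^2\varepsilon^6))$ public queries to deliver $m$ copies with infidelity $\varepsilon$ and soundness error $\delta$.

We reprove their theorem from first principles. The learner shuffles the responses and tests half of them. Soundness follows from Jensen's inequality and the fact that $w$ failures all miss the tested half with probability at most $2^{-w}$. We obtain:
\begin{itemize}
\item the full theorem, with only $\mathcal O(m\log(1/\delta)/\varepsilon)$ public and private queries;
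\item its companion for i.i.d.\ ancilla-free eavesdroppers, now sound against all adversaries;
\item covert verifiable algorithms for Forrelation and Simon's problem with $\mathcal O(\log(1/\delta))$ and $\mathcal O(n\log(1/\delta))$ queries, against unidirectional eavesdroppers.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

Several of the best-known quantum speedups need little more than copies of the phase state $\ket{\psi_f}=2^{-n/2}\sum_x(-1)^{f(x)}\ket x$ of an unknown function $f$. If the device that can query $f$ in superposition belongs to somebody else, these copies have to cross a channel that the learner does not control. On the way, they may be inspected, damaged, or replaced.

\paragraph{Covert Verifiable Quantum Data.}
Building on the covert learning model of Canetti and Karchmer \cite{CK21}, Anand, Caro, Karchmer, and Mutreja \cite{ACKM25} formalized this situation with a public quantum oracle and a private classical oracle for $f$. Their main theorem \cite[Theorem~2, formally Theorem~9]{ACKM25} gives an efficient learner that acquires $m$ copies of $\ket{\psi_f}$ with three guarantees. An undisturbed run always succeeds. No adversary can make the learner accept a poor state, except with small probability. And an adversary who sees only the oracle's responses learns nothing about $f$.

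\paragraph{Where the Difficulty Lies.}
Privacy comes from a random phase mask and is quick to prove. The work is in soundness, since the adversary can entangle the responses arbitrarily. The proof in \cite{ACKM25} groups the responses into blocks of $m$, certifies i.i.d.\ blocks with the shadow overlap estimator of \cite{HPS25}, and removes the i.i.d.\ assumption with the de Finetti reduction of \cite{FKMO24}. It then modifies that reduction to restore perfect completeness. These tools are designed to estimate properties of very general states, whereas the learner only has to notice errors in a very special one. This leads us to ask:
\begin{center}
\emph{Can soundness be proved directly, without first making the copies independent?}
\end{center}
It can, and the direct argument also gives better bounds.

\subsection{Our Contributions}

\subsubsection{Results}

\begin{theorem}[Phase States Against Unidirectional Adversaries---Informal]\label{thm:inf-main}
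An efficient learner can acquire $m$ copies of $\ket{\psi_f}$ from $\mathcal O(m\log(1/\delta)/\varepsilon)$ public and private queries, with perfect completeness, $(\varepsilon,\delta)$-soundness against all adversaries, and perfect privacy against unidirectional adversaries.
\end{theorem}

Our learner keeps the mask of \cite{ACKM25} and replaces their certification step. The logarithmic dependence on $1/\delta$ answers a question from \cite[Section~5.1.2]{ACKM25}. With a factor $n$ more queries, the learner needs only non-adaptive single-qubit Pauli measurements, as theirs does. The proof occupies Sections~\ref{sec:cert} and~\ref{sec:uni} and invokes no result from the literature.

The same certification step gives the second data acquisition theorem of \cite{ACKM25}. Put $\el=1-(1-\dl/2)^m$ and $\varepsilon'=\min\{\varepsilon,\el\}$.

\begin{theorem}[Phase States Against Ancilla-Free Adversaries---Informal]\label{thm:inf-af}
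With $\mathcal O(m\log(1/\delta)/\varepsilon')$ queries, an efficient learner achieves perfect completeness and $(\varepsilon',\delta)$-soundness against all adversaries. If an i.i.d.\ ancilla-free adversary extracts information with probability at least $\dl$ per query, the learner accepts with probability at most $\delta$.
\end{theorem}

Table~\ref{tab} compares these bounds, and their consequences, with the original ones.

\begin{table}[H]
\centering
\begin{tabular}{llll}
\toprule
Task and adversary & \cite{ACKM25}, public & \cite{ACKM25}, private & Here, each oracle\\
\midrule
$m$ copies, unidirectional & $\tilde{\mathcal O}(n^5m^6/(\delta^2\varepsilon^6))$ & $\mathcal O(n^2m^3L/\varepsilon^2)$ & $\mathcal O(mL/\varepsilon)$\\
$m$ copies, ancilla-free & $\tilde{\mathcal O}(nm^2L/\varepsilon')$ & $\mathcal O(nm^2L/\varepsilon')$ & $\mathcal O(mL/\varepsilon')$\\
Forrelation, unidirectional & $\tilde{\mathcal O}(n^5L)$ & $\tilde{\mathcal O}(n^2L)$ & $\mathcal O(L)$\\
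Simon, unidirectional & $\tilde{\mathcal O}(n^{11}L)$ & $\tilde{\mathcal O}(n^5L)$ & $\mathcal O(nL)$\\
\bottomrule
\end{tabular}
\caption{Query complexities, with $L=\log(1/\delta)$.}\label{tab}
\end{table}

\subsubsection{Algorithmic Ideas}

\paragraph{Check one sign.}
Measuring a copy of $\ket{\psi_f}$ can reveal a random pair of inputs together with their relative sign. Two classical queries show whether that sign is right. Any state fails this check with probability exactly half its infidelity. As honest copies never fail, the learner rejects on a single failure and has nothing to estimate.

\paragraph{Count the failures.}
The learner shuffles $2k$ registers and tests the first $k$. In the analysis we test the others too, and let $W$ be the total number of failures. Given $W$, the learner accepts with probability at most $2^{-W}$. On the other hand, a poor output state forces the conditional expectation of $W$ to be large. Jensen's inequality combines these two facts into soundness. Entanglement between registers causes no trouble, because $W$ is a classical random variable.

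\subsection{Related Work}

\paragraph{Tests for Phase States.}
Our single-copy test is a stabilizer test, and its ingredients are known. Its single-qubit version appears in the verification of hypergraph states \cite{MTH17,TM18}, and on phase states it measures the same operator as the shadow overlap \cite{HPS25}. Sampling from the whole stabilizer group to get a constant gap is standard for graph states \cite{PLM18,MK18}. The measurement itself is the hidden matching measurement of \cite{BJK04}, which is used to learn phase states in \cite{ABDY23} and, with a random direction, in \cite{DHP26}.

\paragraph{Verification Without Independence.}
Testing a random subset of registers in order to trust the rest is the cut-and-choose method, familiar from key distribution \cite{BF10} and delegated computation \cite{HM15}. Two works are closest to ours. Takeuchi et al.\ \cite{TMM19} verify graph states by testing half of the registers, and control hypothetical tests on the other half with Serfling's inequality. We use the same thought experiment. Zhu and Hayashi \cite{ZH19a,ZH19b} analyze the worst-case fidelity of one untested copy conditioned on acceptance, and already obtain the scaling $\log(1/\delta)/\varepsilon$ for tests with constant gap. Their general theory, combined with a stabilizer test, would be another way to avoid de Finetti theorems here. Recent work on sequential spot-checking bounds averages over the untested rounds by estimation factors \cite{ZSK26} or Freedman's inequality \cite{NZ26}.

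Our proof needs neither a concentration theorem nor a worst-case optimization. It applies Jensen's inequality to the folklore cut-and-choose bound $2^{-w}$. This handles $m$ output copies at once, conditioned on every measurement outcome. The masks and the adversary models are those of \cite{ACKM25}.

\subsection{Discussion and Outlook}

\paragraph{The two error parameters.}
Only $\delta$ can be made exponentially small at polynomial cost. The infidelity $\varepsilon$ stays inverse-polynomial, in line with the limits on cut-and-choose verification in \cite{WCK25}.

\paragraph{Other data and other adversaries.}
The counting argument applies to any pure state with a test satisfying \eqref{eq:gap} below. It does not enlarge the class of eavesdroppers against whom privacy holds. In particular, we do not address the question in \cite{ACKM25} about bounded quantum memory.

\section{Preliminaries}

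\subsection{Notation}

Logarithms are in base $2$, and asymptotic bounds assume $\delta\le1/2$. For $s\in\bits^n$, let $X^s=\bigotimes_iX^{s_i}$ and $Z^s=\bigotimes_iZ^{s_i}$. We abbreviate $\ket{+}^{\otimes n}$ to $\ket{+^n}$ and $\ket{\psi_f}\bra{\psi_f}$ to $\psi_f$. Commuting projectors satisfy the union bound
\begin{equation}\label{eq:union}
\one-P_1\cdots P_t\le\sum_{j=1}^t(\one-P_j)\,,
\end{equation}
as one sees in a common eigenbasis.

\subsection{Oracles and Adversaries}

Let $f:\bits^n\to\bits$. The private oracle answers a classical query $x$ with $f(x)$. The public oracle applies the unitary $\mathsf O_f:\ket x\mapsto(-1)^{f(x)}\ket x$, so that $\ket{\psi_f}=\mathsf O_f\ket{+^n}$.

An \emph{arbitrary} adversary acts as it likes on the public queries and responses, with unlimited quantum memory. A \emph{unidirectional} adversary is equally powerful but has access only to the responses. As in \cite{ACKM25}, adversaries see nothing beyond the public channel, so the learner's coins, private queries, and verdict are hidden from them.

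\begin{definition}[{Covert Verifiable Quantum Data, after \cite[Definition~4]{ACKM25}}]\label{def}
Consider a learner that queries both oracles and then either rejects, or accepts and outputs an $(mn)$-qubit state $\sigma$. The requirements are:
\begin{itemize}
\item \textbf{Perfect Completeness:} For every $f$, if no adversary is present, the learner always accepts and $\sigma=\psi_f^{\otimes m}$.
\item \textbf{$(\varepsilon,\delta)$-Soundness:} For every $f$ and every arbitrary adversary,
\[
\Pr\big[\text{the learner accepts and }\tr[\psi_f^{\otimes m}\sigma]<1-\varepsilon\big]\le\delta\,.
\]
\item \textbf{Privacy, Version 1:} For a random function $F$ with any prior, the final joint state of $F$ and the adversary is a product $\rho_{\mathsf F}\otimes\rho_{\mathsf A}$.
\item \textbf{Privacy, Version 2:} If the adversary extracts information with probability at least $\dl$ per query (see Section~\ref{sec:af}), the learner accepts with probability at most $\delta$.
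\end{itemize}
\end{definition}

The state $\sigma$ is random because it is conditioned on the learner's record, in which we include all measurement settings and outcomes. As in \cite[Algorithm~1]{ACKM25} and \cite[Section~2.1]{FKMO24}, a random permutation of registers is applied as a channel, and the permutation is not recorded.

\section{Covert Verifiable Learning by Counting Failed Tests}

\subsection{Certifying Phase States}\label{sec:cert}

\subsubsection{Testing One Copy}

To \emph{test} an $n$-qubit register, draw a direction $s\in\bits^n$. If $s=0^n$, the test passes. Otherwise, measure in the basis
\[
\ket{x,\pm}=\tfrac{1}{\sqrt2}\big(\ket x\pm\ket{x\oplus s}\big)\,,
\]
where $x$ ranges over the strings with $x_i=0$, and $i$ is the first index with $s_i=1$. Query $f(x)$ and $f(x\oplus s)$ privately. The test passes if the observed sign equals $(-1)^{f(x)+f(x\oplus s)}$, and fails otherwise.

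To implement the measurement, apply a CNOT from qubit $i$ to every other qubit $j$ with $s_j=1$. Then measure qubit $i$ in the $X$ basis and the rest in the $Z$ basis.

Either of two distributions for $s$ will do. The \emph{uniform test} draws $s$ uniformly from $\bits^n$, and we set $\gamma=1/2$. The \emph{Pauli test} draws a uniformly random unit vector, so that no CNOTs are needed, and we set $\gamma=1/n$.

\begin{lemma}[Single-Copy Test]\label{lem:test}
A state $\tau$ fails the test with probability $\tr[M\tau]$, where
\begin{equation}\label{eq:gap}
M\ket{\psi_f}=0\qquad\text{and}\qquad M\ge\gamma\,(\one-\psi_f)\,.
\end{equation}
\end{lemma}

\begin{proof}
The vector $\ket{x,\pm}$ is an eigenvector of $\mathsf O_fX^s\mathsf O_f$ with eigenvalue $\pm(-1)^{f(x)+f(x\oplus s)}$, and the test fails exactly when this eigenvalue is $-1$. Hence
\[
M=\mathsf O_f\,\E_s\Big[\frac{\one-X^s}{2}\Big]\,\mathsf O_f\,,
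\]
where $s=0^n$ correctly contributes zero. Since $X^s\ket{+^n}=\ket{+^n}$, we have $M\ket{\psi_f}=0$. For the uniform test, $\E_s[X^s]=\big(\frac{\one+X}{2}\big)^{\otimes n}=\ket{+^n}\bra{+^n}$, so $M=\frac12(\one-\psi_f)$. For the Pauli test, the middle factor is $\frac1n\sum_i(\one-\ket+\bra+_i)$, which is at least $\frac1n(\one-\ket{+^n}\bra{+^n})$ by \eqref{eq:union}.
\end{proof}

\subsubsection{Testing Half of the Copies}

For $m\in\mathbb N$ and $\varepsilon,\delta\in(0,1)$, set
\begin{equation}\label{eq:k}
k=\Big\lceil\frac{m\log(2/\delta)}{\gamma\,\varepsilon}\Big\rceil\ \ge\ m\,.
\end{equation}

\begin{algorithm}[H]
\caption{Certification of $m$ copies of $\ket{\psi_f}$}\label{alg:cert}
\begin{algorithmic}[1]
\Require $2k$ registers of $n$ qubits in any joint state; the private oracle.
\State Permute the registers uniformly at random.
\State Test each of the first $k$ registers, with independent directions.
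\State If some test fails, reject. Otherwise accept and output the last $m$ registers.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Certification From Arbitrary Inputs]\label{lem:cert}
Algorithm~\ref{alg:cert} has the following properties.
\begin{itemize}
\item \textbf{Completeness:} On input $\psi_f^{\otimes2k}$, it always accepts and outputs $\psi_f^{\otimes m}$.
\item \textbf{Soundness:} On any input, the probability that it accepts with an output $\sigma$ satisfying $\tr[\psi_f^{\otimes m}\sigma]<1-\varepsilon$ is at most $\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Completeness:} This follows from $M\ket{\psi_f}=0$.

\textbf{Soundness:} Let $Y$ be the record of Step~2. It determines the event $\Acc$, the conditional state $\sigma$ of the last $m$ registers, and hence the event $\Bad\subseteq\Acc$ whose probability we must bound. Imagine that the last $k$ registers are now tested too, and let $W$ be the number of failures among all $2k$ tests.

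First, a poor output makes $W$ large on average. Given $Y$, the state of the last $k$ registers is still permutation invariant, so they have a common marginal $\tau$. By \eqref{eq:union} and \eqref{eq:gap},
\begin{equation}\label{eq:fid}
1-\tr[\psi_f^{\otimes m}\sigma]\ \le\ m\big(1-\tr[\psi_f\tau]\big)\ \le\ \frac m\gamma\tr[M\tau]\ \le\ \frac{m}{\gamma k}\,\E[W\mid Y]\,.
\end{equation}
So on $\Bad$ we have $\E[W\mid Y]\ge\gamma k\varepsilon/m\ge\log(1/\delta)$.

Second, a large $W$ makes acceptance unlikely. The same test is applied to every register of a permutation-invariant state. Given $W=w$, the failures therefore occupy a uniformly random set of $w$ positions, and acceptance means that this set lies in the second half. This is impossible for $w>k$, and otherwise
\begin{equation}\label{eq:half}
\Pr[\Acc\mid W=w]=\prod_{j=0}^{w-1}\frac{k-j}{2k-j}\le2^{-w}\,.
\end{equation}
Thus $\E[\mathbf 1_{\Acc}\,2^W]\le1$. As $\Bad$ is determined by $Y$, Jensen's inequality conditional on $Y$ gives
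\[
\frac{\Pr[\Bad]}{\delta}\ \le\ \E\big[\mathbf 1_{\Bad}\,2^{\E[W\mid Y]}\big]\ \le\ \E\big[\mathbf 1_{\Bad}\,2^{W}\big]\ \le\ \E\big[\mathbf 1_{\Acc}\,2^{W}\big]\ \le\ 1\,.\qedhere
\]
\end{proof}

\begin{remark}
The proof is unchanged if $Y$ is replaced by any function of the record that still determines the verdict. Soundness therefore holds no matter how much of the record the learner keeps.
\end{remark}

\subsection{Covertness Against Unidirectional Adversaries}\label{sec:uni}

It remains to collect the $2k$ registers privately. For this we use the mask of \cite[Algorithm~2]{ACKM25}.

\begin{algorithm}[H]
\caption{Phase states from classically masked queries}\label{alg:uni}
\begin{algorithmic}[1]
\Require Parameters $n,m,\varepsilon,\delta$; both oracles.
\For{$j=1,\dots,2k$, with $k$ as in \eqref{eq:k}}
\State Draw a uniform $r_j\in\bits^n$, send $Z^{r_j}\ket{+^n}$ to the public oracle, and apply $Z^{r_j}$ to the response.
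\EndFor
\State Run Algorithm~\ref{alg:cert} on the resulting registers.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Phase States Against Unidirectional Adversaries---Formal Version of Theorem~\ref{thm:inf-main}]\label{thm:main}
Let $n,m\in\mathbb N$ and $\varepsilon,\delta\in(0,1)$. For every class of $n$-bit Boolean functions, Algorithm~\ref{alg:uni} meets Definition~\ref{def} as follows.
\begin{itemize}
\item \textbf{Completeness:} It is perfectly complete.
\item \textbf{Soundness:} It is $(\varepsilon,\delta)$-sound against arbitrary adversaries.
\item \textbf{Privacy:} It satisfies Version~1 against unidirectional adversaries.
\item \textbf{Efficiency:} It makes $2k$ public and at most $2k$ private queries, and uses $\mathcal O(nk)$ gates. Here $k=\mathcal O(m\log(1/\delta)/\varepsilon)$ with the uniform test, and $k=\mathcal O(nm\log(1/\delta)/\varepsilon)$ with the Pauli test.
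\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Completeness:} The diagonal operators $Z^{r_j}$ and $\mathsf O_f$ commute. Without an adversary, the loop therefore yields $\psi_f^{\otimes2k}$, and Lemma~\ref{lem:cert} applies.

\textbf{Soundness:} Whatever the adversary does, the loop leaves the learner with some state on $2k$ registers. Lemma~\ref{lem:cert} holds for every such state.

\textbf{Privacy:} The vectors $Z^r\ket{+^n}$ form an orthonormal basis. Averaged over the masks, the $2k$ queries are thus jointly maximally mixed. They reach the oracle untouched and $\mathsf O_f$ is unitary, so the $2k$ responses are jointly maximally mixed for every $f$. The adversary's final state is the image of this state under a fixed channel, and so does not depend on $f$.

\textbf{Efficiency:} Each register costs one public query, and each of the $k$ tests costs at most two private queries. Masking, testing, and swapping registers each take $\mathcal O(n)$ gates, and the permutation takes fewer than $2k$ swaps.
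\end{proof}

With either test, the query counts are within those in the first row of Table~\ref{tab}. This completes the proof of the main theorem of \cite{ACKM25}. The remaining subsections derive its companion and its applications.

\subsection{Covertness Against Ancilla-Free Adversaries}\label{sec:af}

We recall the model of \cite[Section~5.3]{ACKM25}. An \emph{ancilla-free} adversary handles the query register both before and after the oracle, but has no qubits of its own. It tosses classical coins and then applies unitaries and single-qubit basis measurements, each of which may depend on earlier outcomes. It is \emph{i.i.d.}\ if it runs the same strategy afresh on every query. Call a value of the coins \emph{leaking} if, given that value, the distribution of the adversary's outcomes depends on $f$. The probability of extracting information is the probability of leaking coins.

As in \cite[Algorithm~3]{ACKM25}, the learner now holds the mask in superposition. Let $d=2^n$ and
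\[
\ket\Omega_{\mathsf{RQ}}=\frac1d\sum_{r,x\in\bits^n}(-1)^{r\cdot x}\ket r_{\mathsf R}\ket x_{\mathsf Q}\,,
\]
which is prepared from $\ket{+^{2n}}$ by $n$ controlled-$Z$ gates. Querying the public oracle on $\mathsf Q$ turns it into the phase state $\ket{\psi_g}$ of $g(r,x)=r\cdot x\oplus f(x)$. A classical query to $g$ costs one query to $f$.

The next bound is proved in \cite{ACKM25} using Schmidt numbers \cite{TH00}. We give the underlying calculation directly.

\begin{lemma}[Leakage Lowers Fidelity]\label{lem:leak}
If an ancilla-free adversary extracts information from this query with probability at least $\dl$, then the state $\tau$ of $\mathsf{RQ}$ after the query satisfies $\tr[\psi_g\tau]\le1-\dl/2$.
\end{lemma}

\begin{proof}
It suffices to show that the fidelity is at most $1/2$ for each leaking value of the coins. The marginal of $\ket\Omega$ on $\mathsf Q$ is $\one/d$, and unitaries preserve it. So leaking coins must prescribe a measurement before the oracle call. The whole round, oracle included, then acts on $\mathsf Q$ by Kraus operators $K_a$, indexed by the adversary's outcomes. Each has a single-qubit projector as a factor, and hence rank at most $d/2$.

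Cauchy--Schwarz, applied to a matrix $B$ and the projector onto its range, gives $|\tr B|^2\le\operatorname{rank}(B)\tr[B^\dagger B]$. The fidelity is therefore
\[
\sum_a\big|\bra\Omega\one\otimes\mathsf O_fK_a\ket\Omega\big|^2=\frac1{d^2}\sum_a\big|\tr[\mathsf O_fK_a]\big|^2\le\frac1{2d}\sum_a\tr[K_a^\dagger K_a]=\frac12\,.\qedhere
\]
\end{proof}

\begin{algorithm}[H]
\caption{Phase states from entangled queries}\label{alg:af}
\begin{algorithmic}[1]
\Require Parameters $n,m,\varepsilon,\delta,\dl$; both oracles.
\State Set $\varepsilon'=\min\{\varepsilon,\,1-(1-\dl/2)^m\}$ and $k=\lceil2m\log(2/\delta)/\varepsilon'\rceil$.
\State Prepare $2k$ copies of $\ket\Omega_{\mathsf{RQ}}$ and query the public oracle on each $\mathsf Q$.
\State Run Algorithm~\ref{alg:cert} for $g$ on the $2k$ pairs $\mathsf{RQ}$, with the uniform test. Reject if it rejects.
\State On each of the $m$ output pairs, undo the controlled-$Z$ gates, discard $\mathsf R$, and output $\mathsf Q$.
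\end{algorithmic}
\end{algorithm}

\begin{theorem}[Phase States Against Ancilla-Free Adversaries---Formal Version of Theorem~\ref{thm:inf-af}]\label{thm:af}
Let $n,m\in\mathbb N$ and $\varepsilon,\delta,\dl\in(0,1)$. Algorithm~\ref{alg:af} is perfectly complete, is $(\varepsilon',\delta)$-sound against arbitrary adversaries, and satisfies Privacy Version~2 against i.i.d.\ ancilla-free adversaries. It makes at most $2k=\mathcal O(m\log(1/\delta)/\varepsilon')$ queries to each oracle and uses $\mathcal O(nk)$ gates.
\end{theorem}

\begin{proof}
\textbf{Completeness and Soundness:} Apply Lemma~\ref{lem:cert} to $g$, with accuracy $\varepsilon'$. Step~4 maps $\psi_g^{\otimes m}$ to $\psi_f^{\otimes m}$. It consists of a unitary and a partial trace, so it cannot lower the fidelity.

\textbf{Privacy:} An i.i.d.\ adversary leaves the learner with $\tau^{\otimes2k}$. By Lemmas~\ref{lem:test} and~\ref{lem:leak}, the tests fail independently, each with probability at least $\dl/4$. Bernoulli's inequality gives $\varepsilon'\le m\dl/2$, so $k\dl/4\ge\log(2/\delta)$. The learner thus accepts with probability at most $e^{-k\dl/4}\le\delta$.

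\textbf{Efficiency:} The count is the same as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Applications}

\begin{corollary}[Covert Verifiable Decisions]\label{cor}
Suppose that an algorithm $A$ decides a promise problem about $f$ with error at most $1/48$, using $m$ copies of $\ket{\psi_f}$ and $q$ classical queries. Then there is a learner with $\mathcal O(m\log(1/\delta))$ public and $\mathcal O((m+q)\log(1/\delta))$ private queries and the following properties.
\begin{itemize}
\item \textbf{Completeness:} Without an adversary, it accepts and is right with probability at least $1-\delta$.
\item \textbf{Soundness:} Against any adversary, it accepts and is wrong with probability at most $\delta$.
\item \textbf{Privacy:} It satisfies Version~1 against unidirectional adversaries. Alternatively, with $\mathcal O(1/\el)$ times as many queries, it satisfies Version~2 against i.i.d.\ ancilla-free adversaries.
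\end{itemize}
\end{corollary}

\begin{proof}
A \emph{run} consists of Algorithm~\ref{alg:uni} (or Algorithm~\ref{alg:af}, for Version~2) with accuracy $48^{-2}$ and soundness error $1/48$, followed by $A$ upon acceptance. The learner always performs $\ell=\lceil\log(1/\delta)\rceil$ runs. It then rejects if any run rejected, and otherwise outputs a majority answer.

\textbf{Soundness:} Infidelity at most $48^{-2}$ implies trace distance at most $1/48$. So, conditioned on any history, a run accepts and errs with probability at most $3/48=1/16$. A wrong answer requires some $\lceil\ell/2\rceil$ runs to do this. A union bound over the sets of runs gives probability at most $2^\ell\,16^{-\ell/2}\le\delta$.

\textbf{Completeness:} Without an adversary no run rejects, and the same bound applies.

\textbf{Privacy:} For Version~1, the responses of all runs are jointly maximally mixed, as in Theorem~\ref{thm:main}. For Version~2, all runs accept with probability at most $48^{-\ell}\le\delta$.
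\end{proof}

\subsubsection{Forrelation}

Given $f_1,f_2:\bits^n\to\bits$, let $\Phi=\bra{\psi_{f_1}}H^{\otimes n}\ket{\psi_{f_2}}$. The task is to distinguish $|\Phi|\le1/100$ from $\Phi\ge3/5$ \cite{AA15}. The function $f_1(x)\oplus f_2(y)$ has phase state $\ket{\psi_{f_1}}\otimes\ket{\psi_{f_2}}$. After $H^{\otimes n}$ on the second factor, a swap test accepts with probability $(1+\Phi^2)/2$. Hence Corollary~\ref{cor} applies with $m=\mathcal O(1)$ and $q=0$. Against unidirectional adversaries, this gives $\mathcal O(\log(1/\delta))$ queries.

\subsubsection{Simon's Problem}

Here $f:\bits^n\to\bits^n$, and the public oracle acts as $\ket{x,y}\mapsto\ket{x,y\oplus f(x)}$. The learner applies $H^{\otimes n}$ to the second register before and after each query. This turns the oracle into the phase oracle of $\tilde f(x,y)=y\cdot f(x)$, and both classes of adversaries are invariant under this change of basis. A further $H^{\otimes n}$ on the second register turns $\ket{\psi_{\tilde f}}$ into $2^{-n/2}\sum_x\ket{x,f(x)}$. Simon's algorithm \cite{Sim97} decides whether $f$ is one-to-one or has a nonzero period from $\mathcal O(n)$ such states and two classical queries. Against unidirectional adversaries, Corollary~\ref{cor} thus gives $\mathcal O(n\log(1/\delta))$ queries.

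\end{document}
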